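\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\begin{document}

\title{A Short Proof of the Higher-order Noether Theorem\\
for Nonsmooth Isoperimetric Extremals with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the higher-order Noether theorem of Frederico
and Lazo for nonsmooth extremals of delayed isoperimetric problems, and
we remove its auxiliary hypothesis on the delayed derivatives. The
Euler--Lagrange and DuBois--Reymond conditions turn the first variation,
term by term, into the derivative of one scalar product. The original
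proof uses a convention missing from the statement: the symmetry does
not move the history of the interval of integration. A counterexample
shows that the theorem is false without it. In that case our argument
gives the corrected constant of motion.
\end{abstract}

\section{Introduction}

Since the work of Noether \cite{Noether}, conservation laws have been
understood as consequences of symmetries of the action. For nonsmooth
trajectories the Euler--Lagrange equations alone do not give these laws.
Torres \cite{Torres} showed that they are recovered when the
DuBois--Reymond condition is imposed as well. Noether-type theorems with
time delay were stated in \cite{FT} for smooth extremals and in
\cite{FOT} for nonsmooth and higher-order ones. Our subject is the
isoperimetric version, due to Frederico and Lazo \cite[Theorem~25]{FL}.

The higher-order proofs in \cite{FL,FOT} split the time interval in two,
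expand the derivative of the proposed constant, and cancel the resulting
sums against each other. For related Herglotz problems, Santos, Martins
and Torres \cite{SMT} pass to a control problem without delay and invoke
the maximum principle and Noether's theorem of optimal control. Here we
read the two optimality conditions as formulas for the coefficients of
the first variation. Once they are inserted, the variation reads
$\dot p\cdot v+p\cdot\dot v$, and there is nothing to cancel. The delay
costs one change of variable, on an interval ending at the final time.
We need no splitting, no control theory, and no derivative of the
extremal beyond those in the Lagrangian. In particular, hypothesis (36)
of \cite{FL} is not needed.

The statement itself requires care. The action over $[a,b]$ depends also
on the \emph{history} of the trajectory on $[a-\tau,a)$, where $\tau$ is
the delay. The proof of \cite[Lemma~23]{FL} sets the generators of the
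symmetry equal to zero on the history of the whole interval, and then
applies the outcome to an arbitrary subinterval. Thus the history of
each interval is treated as fixed. With this convention we prove the
theorem in full, under an invariance hypothesis that is also necessary.
The printed definition \cite[Definition~21]{FL}, however, does not mention
the convention. If it is read literally, so that the history moves too,
\emph{the theorem is false} (Example~\ref{ex:counter}). We prove that it
becomes true when an explicit integral over the history is subtracted.

Several ingredients are borrowed. The underlying algebra is that of the
classical Noether identity, written with Ostrogradsky's momenta as in
\cite{Torres,FOT}. Inserting the optimality conditions into the invariance
condition is the method of \cite[Theorem~11]{FOT} for first-order
problems. Extending the Lagrangian by zero past the final time is done
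in \cite{SMT}. For smooth scalar first-order problems, Dorodnitsyn,
Kozlov and Meleshko \cite[Theorem~8.2]{DKM} showed that invariance gives
a differential-difference relation rather than a first integral, and
they objected to the invariance condition of earlier papers. Our
corrected constant is an integrated, nonsmooth, higher-order form of
their relation. Integral terms of this kind also occur for nonlocal
Lagrangians \cite{HL}.

Section~\ref{sec:prelim} states the problem and fixes notation.
Section~\ref{sec:main} treats the optimality conditions and then proves
Noether's theorem (Theorem~\ref{thm:main}). Section~\ref{sec:ex} contains
an application and the counterexample. No result of the papers cited
above is used in the proofs.

\section{Preliminaries}
\label{sec:prelim}

Fix integers $m,n,k\ge1$ and real numbers with $0<\tau<t_2-t_1$. We write
$\mathbb{W}^{m,\infty}$ for the space of functions whose derivatives up
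to order $m$ are essentially bounded. Time derivatives are taken in the
sense of distributions, and functions equal almost everywhere are
identified. For $q\in\mathbb{W}^{m,\infty}([t_1-\tau,t_2],\mathbb{R}^n)$
put
$$
[q](t)=\bigl(t,q(t),\dots,q^{(m)}(t),q(t-\tau),\dots,q^{(m)}(t-\tau)\bigr).
$$

\begin{problem}[Higher-order isoperimetric problem with time delay]
\label{pb}
Let $L$ and $g$ be $\mathcal{C}^1$ functions on $\mathbb{R}^{1+2n(m+1)}$
with values in $\mathbb{R}$ and $\mathbb{R}^k$, respectively. Minimize
$$
J[q]=\int_{t_1}^{t_2}L[q](t)\,dt
\qquad\text{subject to}\qquad
G[q]=\int_{t_1}^{t_2}g[q](t)\,dt=l
$$
among the $q\in\mathbb{W}^{m,\infty}([t_1-\tau,t_2],\mathbb{R}^n)$ with
prescribed restriction to $[t_1-\tau,t_1]$ and prescribed values
$q(t_2),\dots,q^{(m-1)}(t_2)$.
\end{problem}

The constraint enters only through the augmented Lagrangian
$F=L-\lambda\cdot g$, where $\lambda\in\mathbb{R}^k$. Let $\partial_iF$ be
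its gradient in the $i$th argument. We agree that $\partial_iF[q](t)=0$
for $t>t_2$, and define bounded functions on $[t_1,t_2]$ by
$$
f_i(t)=\partial_{i+2}F[q](t)+\partial_{i+m+3}F[q](t+\tau),
\qquad i=0,\dots,m.
$$
For $a\in[t_1,t_2]$ and bounded measurable $r^0,\dots,r^m$, a translation
by $\tau$ in the delayed terms gives
\begin{multline}
\label{eq:shift}
\int_a^{t_2}\sum_{i=0}^m\Bigl(\partial_{i+2}F[q](t)\cdot r^i(t)
+\partial_{i+m+3}F[q](t)\cdot r^i(t-\tau)\Bigr)dt\\
=\int_a^{t_2}\sum_{i=0}^m f_i\cdot r^i\,dt
+\int_{a-\tau}^{a}\sum_{i=0}^m\partial_{i+m+3}F[q](t+\tau)\cdot r^i(t)\,dt .
\end{multline}

\section{Higher-order Noether's theorem for nonsmooth isoperimetric
extremals with time delay}
\label{sec:main}

\subsection{The delayed Euler--Lagrange and DuBois--Reymond conditions}

The momenta of $q$ are the distributions
$$
\psi^j=\sum_{i=0}^{m-j}(-1)^i\frac{d^i}{dt^i}f_{i+j},\qquad j=0,\dots,m,
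$$
on $(t_1,t_2)$. Equivalently,
\begin{equation}
\label{eq:psi}
f_m=\psi^m,\qquad f_{j-1}=\psi^{j-1}+\dot\psi^j,\quad j=1,\dots,m.
\end{equation}
The \emph{Euler--Lagrange equation} on an open interval
$U\subseteq(t_1,t_2)$ is $\psi^0=0$. When it holds, \eqref{eq:psi} shows
successively that $\psi^1,\dots,\psi^m$ have bounded derivatives, so they
are Lipschitz on $U$. Then \eqref{eq:psi} says that, almost everywhere
on $U$,
\begin{equation}
\label{eq:EL}
\sum_{i=0}^m f_i\cdot r^i
=\sum_{j=1}^m\bigl(\dot\psi^j\cdot r^{j-1}+\psi^j\cdot r^j\bigr)
\qquad\text{for all }r^0,\dots,r^m\in\mathbb{R}^n .
\end{equation}

\begin{definition}[DuBois--Reymond extremal with time delay]
\label{def:ext}
We call $q$ a \emph{DuBois--Reymond extremal} on $U$ if it satisfies on
$U$ both $\psi^0=0$ and
\begin{equation}
\label{eq:DR}
\dot H=\partial_1F[q],\qquad\text{where }
H=F[q]-\sum_{j=1}^m\psi^j\cdot q^{(j)} .
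\end{equation}
In particular, $H$ is then Lipschitz on $U$.
\end{definition}

On $(t_1,t_2-\tau)$ and $(t_2-\tau,t_2)$, the momentum $\psi^j$ is the
quantity called $\psi^j_1$ and $\psi^j_2$, respectively, in \cite{FL}.
The conservation law is asserted there along solutions of the integral
Euler--Lagrange equations \cite[(20)--(21)]{FL} and of the
DuBois--Reymond conditions \cite[(37)--(38)]{FL}. The former give
$\psi^0=0$ when differentiated $m$ times, and the latter are
\eqref{eq:DR}. So Definition~\ref{def:ext} covers all these functions,
on each of the two intervals.

The next proposition explains where the two conditions come from
(cf.\ \cite[Theorems~16 and~19]{FL}). The proof of Noether's theorem does
not depend on it. A local extremizer is \emph{normal} if it does not
solve, on $(t_1,t_2)$, the Euler--Lagrange equation of $\mu\cdot g$ for
any $\mu\ne0$.

\begin{proposition}[Necessary conditions with time delay]
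\label{prop:nec}
\textup{(a)} A normal extremizer of Problem~\ref{pb} satisfies $\psi^0=0$
on $(t_1,t_2)$ for some $\lambda$.

\textup{(b)} If $\psi^0=0$ on $U$, if $q^{(m)}$ is absolutely continuous,
and if
\begin{equation}
\label{eq:aux}
\sum_{i=0}^m\partial_{i+m+3}F[q](t+\tau)\cdot q^{(i+1)}(t)=0
\quad\text{a.e. on }[t_1-\tau,t_2-\tau],
\end{equation}
then \eqref{eq:DR} holds on $U$.
\end{proposition}

\begin{proof}
(a) Let $h$ range over the smooth functions with compact support in
$(t_1,t_2)$. The linear map $h\mapsto(J'[q]h,G'[q]h)$ is not onto
$\mathbb{R}^{1+k}$. Otherwise the inverse function theorem, applied on a
$(1+k)$-dimensional space of variations, would let us both raise and
lower $J$ with $G$ fixed. Hence $\lambda_0J'[q]=\lambda\cdot G'[q]$ for
some $(\lambda_0,\lambda)\neq0$. By \eqref{eq:shift} with $a=t_1$ and
$r^i=h^{(i)}$, the first variation of the integral of any Lagrangian is
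its distribution $\psi^0$ applied to $h$. So normality gives
$\lambda_0\ne0$, and we scale to $\lambda_0=1$.

(b) By the chain rule, \eqref{eq:aux} and \eqref{eq:EL},
\[
\frac{d}{dt}F[q]-\partial_1F[q]=\sum_{i=0}^m f_i\cdot q^{(i+1)}
=\frac{d}{dt}\sum_{j=1}^m\psi^j\cdot q^{(j)}.\qedhere
\]
\end{proof}

Condition \eqref{eq:aux} is hypothesis (36) of \cite{FL}, and the
derivation of \eqref{eq:DR} given there also differentiates $q^{(m)}$.
From now on we assume neither \eqref{eq:aux} nor the existence of
$q^{(m+1)}$.

\subsection{Noether's symmetry theorem with time delay}

Consider transformations given, to first order in $s$, by
$\bar t=t+s\eta(t,q)$ and $\bar q=q+s\xi(t,q)$, and a gauge term $\Phi$.
We evaluate $\eta$, $\xi$ and $\Phi$ along $q$ and regard them as
functions of $t$. So that the definition of invariance makes sense,
$\Phi$ is taken to be absolutely continuous and $\eta,\xi$ to be in
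$\mathbb{W}^{m,\infty}$. The latter is automatic for generators of class
$\mathcal{C}^m$.

The derivatives $\bar q_j=d^j\bar q/d\bar t^{\,j}$ of the transformed
curve, as functions of $t$, are $\bar q_0=q+s\xi$ and
$\bar q_j=\dot{\bar q}_{j-1}/(1+s\dot\eta)$. By induction on $j$ we have
$\bar q_j=q^{(j)}+s\rho^j+O(s^2)$ in $\mathbb{W}^{m-j,\infty}$, where
\begin{equation}
\label{eq:rho}
\rho^0=\xi,\qquad \rho^j+q^{(j)}\dot\eta=\dot\rho^{j-1},\quad j=1,\dots,m.
\end{equation}

\begin{definition}[Invariance up to a gauge term]
\label{def:inv}
The augmented functional is \emph{invariant along $q$ up to $\Phi$} if
\begin{multline}
\label{eq:inv}
\int_I\dot\Phi\,dt=\frac{d}{ds}\bigg|_{s=0}\int_I
F\bigl(t+s\eta,\bar q_0(t),\dots,\bar q_m(t),\\
\bar q_0(t-\tau),\dots,\bar q_m(t-\tau)\bigr)(1+s\dot\eta)\,dt
\end{multline}
for every interval $I=[a,t_2]$ with $t_1\le a\le t_2$. We speak of
\emph{fixed history} if $\bar q_j$ is replaced by $q^{(j)}$ on
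$[a-\tau,a)$, and of \emph{moving history} if it is not.
\end{definition}

This asks less than \cite[Definition~21]{FL}, where \eqref{eq:inv} is
required for all subintervals and all $q$. Put
$$
N=\partial_1F[q]\,\eta+F[q]\,\dot\eta+\sum_{i=0}^m f_i\cdot\rho^i,
\qquad
M(a)=\int_{a-\tau}^{a}\sum_{i=0}^m
\partial_{i+m+3}F[q](t+\tau)\cdot\rho^i(t)\,dt .
$$

\begin{lemma}[Necessary and sufficient condition of invariance]
\label{lem:inv}
Invariance along $q$ is equivalent to $N=\dot\Phi$ a.e.\ for fixed
history, and to $N=\dot\Phi+\dot M$ a.e.\ for moving history.
\end{lemma}

\begin{proof}
The expansions of the $\bar q_j$ are uniform in $t$ and $F$ is
$\mathcal{C}^1$, so we may differentiate under the integral sign in
\eqref{eq:inv}. By \eqref{eq:shift}, its right side is
$\int_a^{t_2}N\,dt$ for fixed history and $\int_a^{t_2}N\,dt+M(a)$ for
moving history. Both sides of \eqref{eq:inv} are absolutely continuous
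in $a$ and vanish at $a=t_2$. They therefore agree exactly when their
derivatives in $a$ do.
\end{proof}

\begin{theorem}[Higher-order isoperimetric Noether theorem with time delay]
\label{thm:main}
Let $q\in\mathbb{W}^{m,\infty}$ be a DuBois--Reymond extremal on $U$
along which the augmented functional is invariant up to $\Phi$, and let
$$
C=\sum_{j=1}^m\psi^j\cdot\rho^{j-1}
+\Bigl(F[q]-\sum_{j=1}^m\psi^j\cdot q^{(j)}\Bigr)\eta-\Phi .
$$
For fixed history, $C$ is constant on $U$. For moving history, $C-M$ is
constant on $U$.
\end{theorem}

\begin{proof}
The functions $p=(H,\psi^1,\dots,\psi^m)$ and
$v=(\eta,\rho^0,\dots,\rho^{m-1})$ are Lipschitz on $U$, and
$C=p\cdot v-\Phi$. Insert \eqref{eq:DR} and \eqref{eq:EL} into $N$, and
then use \eqref{eq:rho}:
\begin{equation}
\label{eq:key}
N=\dot H\eta+H\dot\eta+\sum_{j=1}^m\Bigl(\dot\psi^j\cdot\rho^{j-1}
+\psi^j\cdot\bigl(\rho^j+q^{(j)}\dot\eta\bigr)\Bigr)
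=\dot p\cdot v+p\cdot\dot v .
\end{equation}
Thus $C$ is absolutely continuous with $\dot C=N-\dot\Phi$, and
Lemma~\ref{lem:inv} finishes the proof.
\end{proof}

Taking $U=(t_1,t_2-\tau)$ and $U=(t_2-\tau,t_2)$, with fixed history, we
obtain the two constants of motion (56) and (57) of
\cite[Theorem~25]{FL}. If the optimality conditions hold across
$t_2-\tau$, we may take $U=(t_1,t_2)$, and the two constants coincide.

\begin{remark}
The invariance hypothesis cannot be weakened. Let $q$ be a
DuBois--Reymond extremal on both intervals. The identity
$\dot C=N-\dot\Phi$ was obtained without using invariance. By
Lemma~\ref{lem:inv}, $C$ is therefore constant on both intervals
\emph{if and only if} the functional is invariant along $q$ with fixed
history.
\end{remark}

\begin{remark}
\label{rem:eta}
If $\eta=0$, then $H$ drops out of \eqref{eq:key} and the
Euler--Lagrange equation alone suffices. If \eqref{eq:DR} is assumed only
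as a pointwise derivative almost everywhere, then \eqref{eq:key} gives the
conservation law in that same sense.
\end{remark}

\section{Illustrative examples}
\label{sec:ex}

The first example has a conserved angular momentum. The second shows that
the term $M$ cannot be omitted for moving history.

\begin{example}
Let $m=n=2$ and
$$
L=\tfrac12|\ddot q(t)|^2\bigl(1+|\ddot q(t-\tau)|^2\bigr),
\qquad g=|q(t)|^2 .
$$
Take $\eta=0$ and $\xi=Rq$, where $R$ is the rotation by a right angle.
Then $\rho^i=Rq^{(i)}$. Each $f_i$ is a scalar multiple of $q^{(i)}$, so
$N=0$, and we have invariance with fixed history and $\Phi=0$. Here
$\psi^1=-\dot\psi^2$ and
$$
\psi^2(t)=\bigl(1+|\ddot q(t-\tau)|^2+|\ddot q(t+\tau)|^2\bigr)\ddot q(t),
$$
where the advanced term is omitted for $t>t_2-\tau$. By
Theorem~\ref{thm:main} and Remark~\ref{rem:eta}, the quantity
$\psi^2\cdot R\dot q-\dot\psi^2\cdot Rq$ is constant along every
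$\mathbb{W}^{2,\infty}$ solution of the Euler--Lagrange equation, even if
$\ddot q$ is discontinuous.
\end{example}

\begin{example}
\label{ex:counter}
Let $m=n=k=\tau=1$ and $[t_1,t_2]=[0,2]$. Choose smooth functions
$w\ge0$ and $\xi$ of $t$ alone such that
$$
w=1\text{ on }[1,2],\qquad \xi=1\text{ on }[\tfrac12,2],
\qquad w\dot\xi=0 .
$$
The simplest choice is $w=\xi=1$. One may also take $w=0$ for
$t\le\frac12$ and $\xi=0$ for $t\le0$, so that the generator vanishes on
the initial interval $[-1,0]$. Consider the problem
\begin{gather*}
J[q]=\int_0^2\tfrac12w\dot q^2\,dt\longrightarrow\min,\qquad
\int_0^2\bigl(q(t-1)-q(t)\bigr)dt=-\tfrac16,\\
q=0\text{ on }[-1,0],\qquad q(2)=\tfrac12 .
\end{gather*}
The constraint says that $\int_1^2q\,dt=\frac16$. Writing
$x_+=\max(x,0)$, we see that $q_*(t)=\frac12(t-1)_+^2$ is admissible. It
is a global minimizer, because every admissible $q_*+h$ satisfies
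$$
J[q_*+h]-J[q_*]\ge\int_1^2(t-1)\dot h\,dt=h(2)-\int_1^2h\,dt=0 .
$$
It is normal, because the Euler--Lagrange expression of $g$ equals $-1$
on $(1,2)$.

For $\lambda=1$ we have $F=\frac12w\dot q^2+q(t)-q(t-1)$. Along $q_*$,
the function $f_0$ is $0$ on $(0,1)$ and $1$ on $(1,2)$, while
$\psi^1=(t-1)_+$ and $H=\partial_1F=0$. So $q_*$ is a DuBois--Reymond
extremal on $(0,2)$. Condition \eqref{eq:aux} holds as well, since
$\dot q_*=0$ on $[-1,1]$.

Now let $\eta=0$. Replacing any $q$ by $q+s\xi$ adds exactly
$s\bigl(\xi(t)-\xi(t-1)\bigr)$ to $F$. Hence \eqref{eq:inv} holds with
moving history, for all $q$ and all subintervals $I$, with
$\Phi(t)=\int_{t-1}^t\xi(\sigma)\,d\sigma$. Every hypothesis of
\cite[Theorem~25]{FL}, read literally, is satisfied. Nevertheless, along
$q_*$,
$$
C(t)=(t-1)_+\,\xi(t)-\Phi(t)=-\int_{t-1}^{\min(t,1)}\xi(\sigma)\,d\sigma ,
$$
which equals $t-2$ on $[\frac32,2]$ and so is not constant. The last
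expression in the display is $M(t)$. Thus $C-M=0$, in agreement with
Theorem~\ref{thm:main}.
\end{example}

\end{document}
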